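# A SHORT PROOF OF SECOND-ORDER SUFFICIENCY FOR STATE-CONSTRAINED PARABOLIC PROBLEMS WITH TIME-DEPENDENT CONTROLS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the optimal control of a monotone semilinear parabolic equation on a bounded Lipschitz domain of any dimension, with pointwise control and state constraints. The controls are finitely many functions of time, acting through fixed bounded spatial profiles. De los Reyes, Merino, Rehberg and Tröltzsch proved that the first-order conditions, a Legendre-type condition and positivity of the second variation on the critical cone imply quadratic growth in $L^2$ on an $L^\infty$-neighborhood. We give a short proof of their theorem under the same hypotheses. Beyond well-posedness of the equations, the only parabolic tool is comparison with a function of time alone. Maximal regularity, interpolation spaces, compact embeddings and the second derivative of the control-to-state mapping are not needed.

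## 1. INTRODUCTION

The multiplier of a pointwise state constraint is a measure. The second variation of the Lagrangian therefore contains the square of the linearized state integrated against a measure, and this term must be controlled by the $L^2$-norm of the control variation. For parabolic equations with fully distributed controls, this confined the results of Raymond and Tröltzsch [12] and of Casas, de los Reyes and Tröltzsch [4] to one space dimension.

De los Reyes, Merino, Rehberg and Tröltzsch [6, Theorem 5] removed the restriction on the dimension for controls of the form $\sum_{i=1}^m e_i(x)u_i(t)$ with bounded $e_i$. They first show that the linearized control-to-state mapping is compact from $L^2(0,T;\mathbb R^m)$ to $C(\bar Q)$, using maximal parabolic regularity, interpolation, elliptic Hölder estimates and Fredholm theory. They also point to the estimates of [10] as an alternative, and to [12] for continuity of the states. They then adapt the contradiction argument of [4], for which they need continuity of the second derivative of the reduced Lagrangian.

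Later papers treat other classes of problems. Krumbiegel and Rehberg [9] and Casas, Mateos and Rösch [5] use enlarged critical cones in dimensions two and three. Hoppe and Neitzel [8] consider quasilinear equations, and Casas, Chrysafinos and Mateos [3] consider reaction-diffusion systems. In [3, 5], the analysis again starts from a twice differentiable control-to-state mapping that turns weak convergence into uniform convergence. Estimates for time-dependent controls without state constraints can be found in Domínguez Corella, Jork and Veliov [7].

We prove the theorem of [6] without this apparatus. There are three changes.

First, the linearized state is bounded by a multiple of $\int_0^t|h(s)|\,ds$, where $h$ is the control variation. This follows from the weak maximum principle, and the dimension plays no role.

Second, compactness in $C(\bar Q)$ is unnecessary. Weakly convergent variations produce states that converge boundedly at every point. These states are integrated only against fixed measures, so dominated convergence suffices.

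Third, we test the difference of two states with the reference adjoint state. The second-order expansion then reduces to Taylor's formula for the integrands, and no adjoint state at a neighboring control appears.

The tools are classical. Increment formulas involving the Hamiltonian are familiar from proofs of Pontryagin's principle, see Raymond and Zidani [13]. The contradiction scheme and the use of strongly active control constraints come from [4, 6], and its last step is the usual argument for Legendre forms, see Bonnans and Shapiro [1]. Our contribution is the observation that these tools suffice, which we have not seen in the literature.

## 2. THE SEMILINEAR PARABOLIC PROBLEM

### 2.1. Problem statement

Let $\Omega\subset\mathbb R^n$, $n\ge1$, have boundary $\Gamma$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$, and let $K\subset\bar Q$ be compact. Given are $y_0\in C(\bar\Omega)$, profiles $e=(e_1,\dots,e_m)^\top$, and bounds $u_a\le u_b$ in $L^\infty(0,T;\mathbb R^m)$. The state $y_u$ of a control $u\in L^\infty(0,T;\mathbb R^m)$ solves

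$$
y_t+Ay+d(x,t,y)=e(x)\cdot u(t)\ \text{ in }Q,\qquad \partial_\nu y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0. \tag{2.1}
$$

We call $u$ *feasible* if $u_a\le u\le u_b$ a.e., componentwise, and $g(x,t,y_u(x,t))\le0$ for all $(x,t)\in K$. Problem **(P)** is to minimize

$$
J(u)=\int_Q L(x,t,y_u,u)\,dxdt+\int_\Sigma \ell(x,t,y_u)\,dSdt+\int_\Omega r(x,y_u(x,T))\,dx
$$

over the feasible controls.

### 2.2. Main assumptions and well-posedness

The following hypotheses are those of [6], except that we do not need $g_{yy}$ to be Lipschitz.

**(A.1)** $\Omega$ is a bounded domain with Lipschitz boundary, and $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ with uniformly elliptic coefficients $a_{ij}\in L^\infty(\Omega)$.

**(A.2)** The functions $d,\ell,r,L$ are measurable in their space and time variables. The first three are of class $C^2$ in $y$, and $L$ is of class $C^2$ in $(y,u)$. The functions $g,g_y,g_{yy}$ exist and are continuous on $K\times\mathbb R$.

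**(A.3)** $d_y\ge0$.

**(A.4)** $e\in L^\infty(\Omega;\mathbb R^m)$. The functions $d,\ell,r,L$ and their derivatives up to order two are essentially bounded at $y=0$, $u=0$. Their second derivatives are Lipschitz on bounded sets of $y$, respectively $(y,u)$, uniformly in the space and time variables.

We use the usual weak formulation in

$$W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)').$$

Thus $\langle Ay,\psi\rangle=\int_\Omega\sum_{i,j}a_{ij}\partial_iy\,\partial_j\psi\,dx$ for $y,\psi\in H^1(\Omega)$, and equations hold in $L^2(0,T;H^1(\Omega)')$. This includes the homogeneous Neumann condition, which we no longer display.

We quote three standard facts.

**(F.1)** For $c\in L^\infty(Q)$ and $f\in L^2(Q)$, the problem $z_t+Az+cz=f$, $z(0)=0$, has a unique solution in $W(0,T)$; see [11, Ch. III].

**(F.2)** If $w\in W(0,T)$, then $w^+\in L^2(0,T;H^1(\Omega))$, $\nabla w^+=\chi_{\{w>0\}}\nabla w$, and

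$$2\int_0^t\langle w_t,w^+\rangle\,ds=\|w^+(t)\|_{L^2(\Omega)}^2-\|w^+(0)\|_{L^2(\Omega)}^2;$$

see [14].

**(F.3)** For each bounded control $u$, equation (2.1) has a unique solution in $W(0,T)\cap C(\bar Q)$; see Casas [2].

Fact (F.3) is already needed to formulate the state constraint and its multiplier. We take no estimate from it.

Below, $\|\cdot\|_p$ is the norm of $L^p(0,T;\mathbb R^m)$. For functions on $Q$, $\|\cdot\|_\infty$ is the norm of $L^\infty(Q)$. We fix a feasible control $\bar u$ with state $\bar y$. A bar on a function means evaluation along $(\bar y,\bar u)$, for instance $\bar d_y=d_y(x,t,\bar y(x,t))$ and $\bar r_y=r_y(x,\bar y(x,T))$. Constants $C$ depend only on the data, on $\bar u$ and on its multipliers.

### 2.3. Estimates for the state equation

**Lemma 1.** *Let $0\le c\in L^\infty(Q)$, $f\in L^2(Q)$ and $b\in L^2(0,T)$, with $|f(x,t)|\le b(t)$ a.e. If $z\in W(0,T)$ solves $z_t+Az+cz=f$, $z(0)=0$, then*

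$$|z(x,t)|\le B(t):=\int_0^tb(s)\,ds\qquad\text{a.e. in }Q.$$

*Proof.* As a function on $Q$, $B$ belongs to $W(0,T)$ and satisfies $AB=0$. Hence $(z-B)_t+A(z-B)=f-b-cz$. Testing with $\zeta=(z-B)^+$ and using (F.2), we get

$$
\frac12\|\zeta(t)\|_{L^2(\Omega)}^2+\int_0^t\langle A\zeta,\zeta\rangle\,ds=\int_0^t\!\!\int_\Omega(f-b-cz)\,\zeta\,dxds\le0,
$$

because $f\le b$, and $z>B\ge0$ wherever $\zeta>0$. Thus $\zeta=0$. The same argument applies to $-z$. $\square$

Write $\mathcal Pz=z_t+Az+\bar d_yz$. For $h\in L^2(0,T;\mathbb R^m)$, the linearized state $z_h\in W(0,T)$ is defined by

$$\mathcal Pz_h=e\cdot h,\qquad z_h(0)=0 .$$

**Lemma 2.** *For every $h\in L^2(0,T;\mathbb R^m)$,*

$$z_h\in C(\bar Q),\qquad \|z_h\|_\infty\le C\|h\|_1. \tag{2.2}$$

*For every bounded $v$ with $\|v\|_1\le1$, the difference $w=y_{\bar u+v}-\bar y$ satisfies*

$$\|w\|_\infty\le C\|v\|_1,\qquad \|w-z_v\|_\infty\le C\|v\|_1^2. \tag{2.3}$$

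*Proof.* Since $|e(x)\cdot h(t)|\le C|h(t)|$, Lemma 1 gives the estimate in (2.2). It also gives the first estimate in (2.3), because $w(0)=0$ and

$$w_t+Aw+cw=e\cdot v,\qquad 0\le c:=\int_0^1d_y(\cdot,\bar y+sw)\,ds\in L^\infty(Q).$$

This equation can also be written as

$$\mathcal Pw=e\cdot v-\big[d(\cdot,\bar y+w)-\bar d-\bar d_yw\big]. \tag{2.4}$$

By (A.4), the bracket is bounded by $C\|w\|_\infty^2$. Applying Lemma 1 to $w-z_v$ gives the second estimate in (2.3).

It remains to prove continuity. If $h$ is bounded, (2.3) shows that the continuous functions $(y_{\bar u+sh}-\bar y)/s$ converge to $z_h$ in $L^\infty(Q)$ as $s\to0$. Hence $z_h\in C(\bar Q)$. A general $h$ is an $L^1$-limit of bounded functions, so the estimate in (2.2) gives $z_h\in C(\bar Q)$ again. $\square$

**Corollary 1.** *If $h_k\rightharpoonup h$ in $L^2(0,T;\mathbb R^m)$, then the functions $z_{h_k}$ are uniformly bounded and converge to $z_h$ at every point of $\bar Q$.*

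*Proof.* Weakly convergent sequences are bounded. By (2.2), $h\mapsto z_h(x,t)$ is a continuous linear functional whose norm is bounded independently of $(x,t)\in\bar Q$. $\square$

### 2.4. First-order conditions and expansion of the Lagrangian

The Hamiltonian is

$$H(x,t,y,u,\varphi)=L(x,t,y,u)+\varphi\,[e(x)\cdot u-d(x,t,y)].$$

For $\bar\varphi\in L^1(Q)$, its integrated derivatives with respect to the control are

$$
\mathbf H_u(t)=\int_\Omega(\bar L_u+\bar\varphi\,e)\,dx,\qquad \mathbf H_{uu}(t)=\int_\Omega\bar L_{uu}\,dx .
$$

The matrix function $\mathbf H_{uu}$ is essentially bounded by (A.4).

Let $M(K)$ be the space of finite signed Borel measures on $K$. The *first-order conditions* for $\bar u$ and $(\bar\varphi,\bar\mu)\in L^1(Q)\times M(K)$ consist of three relations. The first is the adjoint equation

$$
\int_Q\bar\varphi\,\mathcal Pz\,dxdt=\int_Q\bar L_yz\,dxdt+\int_\Sigma\bar\ell_yz\,dSdt+\int_\Omega\bar r_y\,z(T)\,dx+\int_K\bar g_yz\,d\bar\mu \tag{2.5}
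$$

for all $z\in W(0,T)\cap C(\bar Q)$ with $z(0)=0$ and $\mathcal Pz\in L^\infty(Q)$. The other two are

$$\int_K(\psi-\bar g)\,d\bar\mu\le0\qquad\text{for all }\psi\in C(K)\text{ with }\psi\le0, \tag{2.6}$$

$$\mathbf H_u(t)\cdot(\xi-\bar u(t))\ge0\qquad\text{for a.e. }t\text{ and all }\xi\in[u_a(t),u_b(t)]. \tag{2.7}$$

These are conditions (2.19)–(2.21) of [6]. We have written the adjoint equation as the Green formula that characterizes its solution in [2], from which [6] takes the adjoint state; see also [5, Section 2]. The Sobolev regularity of $\bar\varphi$ assumed in [6] will not be used.

The Lagrangian is $\mathcal L(u)=J(u)+\int_Kg(\cdot,y_u)\,d\bar\mu$. To write its second variation compactly, define a finite signed measure $\kappa$ on $\bar Q$ by

$$
\int_{\bar Q}\psi\,d\kappa=\int_Q(\bar L_{yy}-\bar\varphi\,\bar d_{yy})\psi\,dxdt+\int_\Sigma\bar\ell_{yy}\psi\,dSdt+\int_\Omega\bar r_{yy}\,\psi(T)\,dx+\int_K\bar g_{yy}\psi\,d\bar\mu .
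$$

For $h\in L^2(0,T;\mathbb R^m)$, put

$$
\mathcal L''h^2=\int_0^Th^\top\mathbf H_{uu}h\,dt+R(h),\qquad R(h)=2\int_Qz_h\,\bar L_{yu}\cdot h\,dxdt+\int_{\bar Q}z_h^2\,d\kappa. \tag{2.8}
$$

This is the form $\frac{\partial^2\mathcal L}{\partial u^2}(\bar u,\bar\mu)h^2$ of [6, (2.25)].

**Lemma 3.** *Assume (2.5). Then $\mathbf H_u$ is essentially bounded, and $R$ is weakly sequentially continuous on $L^2(0,T;\mathbb R^m)$. Moreover,*

$$
\mathcal L(\bar u+v)-\mathcal L(\bar u)=\int_0^T\mathbf H_u\cdot v\,dt+\frac12\mathcal L''v^2+o(\|v\|_2^2)\qquad\text{as }\|v\|_\infty\to0. \tag{2.9}
$$

*Proof.* For bounded $h$, take $z=z_h$ in (2.5). By (2.2), $|\int_Q\bar\varphi\,e\cdot h\,dxdt|\le C\|h\|_1$. Hence the integrable function $t\mapsto\int_\Omega\bar\varphi\,e\,dx$ is essentially bounded, and so is $\mathbf H_u$.

Let $h_k\rightharpoonup h$. Corollary 1 and dominated convergence give $\int z_{h_k}^2d\kappa\to\int z_h^2d\kappa$, as well as $z_{h_k}\bar L_{yu}\to z_h\bar L_{yu}$ strongly in $L^2(Q;\mathbb R^m)$. Thus $R(h_k)\to R(h)$.

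To prove (2.9), let $u=\bar u+v$, $y=y_u$ and $w=y-\bar y$. By (2.4), $w$ is an admissible test function in (2.5), and

$$H(\cdot,y,u,\bar\varphi)-\bar H-\bar H_yw=L(\cdot,y,u)-\bar L-\bar L_yw+\bar\varphi\,\mathcal Pw .$$

Integrating over $Q$ and using (2.5), we obtain the exact identity

$$
\begin{aligned}
\mathcal L(u)-\mathcal L(\bar u)={}&\int_Q\big[H(\cdot,y,u,\bar\varphi)-\bar H-\bar H_yw\big]dxdt+\int_\Sigma\big[\ell(\cdot,y)-\bar\ell-\bar\ell_yw\big]dSdt\\
&+\int_\Omega\big[r(\cdot,y(T))-\bar r-\bar r_yw(T)\big]dx+\int_K\big[g(\cdot,y)-\bar g-\bar g_yw\big]d\bar\mu .
\end{aligned}
$$

Expand each bracket to second order. By (A.2), (A.4) and (2.3), there is a number $\eta=\eta(v)$, tending to zero with $\|v\|_\infty$, such that the modulus of the Taylor remainder is at most

$$\eta\,\big[(1+|\bar\varphi|)w^2+|v|^2\big]$$

in the first bracket and at most $\eta w^2$ in the others. Since $\bar\varphi\in L^1(Q)$ and $\|w\|_\infty\le C\|v\|_2$, the remainders contribute at most $C\eta\|v\|_2^2$. Therefore

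$$
\mathcal L(u)-\mathcal L(\bar u)=\int_0^T\Big(\mathbf H_u\cdot v+\frac12v^\top\mathbf H_{uu}v\Big)dt+\int_Qw\,\bar L_{yu}\cdot v\,dxdt+\frac12\int_{\bar Q}w^2d\kappa+o(\|v\|_2^2).
$$

By (2.2) and (2.3), replacing $w$ by $z_v$ changes the right-hand side by $O(\|v\|_1^3)$. This proves (2.9). $\square$

### 2.5. Second-order sufficient optimality conditions

The critical cone $C_{\bar u}$ consists of all $h\in L^2(0,T;\mathbb R^m)$ satisfying the following conditions, the first for every $i$ and almost every $t$:

$$
h_i\ge0\ \text{ where }\bar u_i=u_{a,i},\qquad h_i\le0\ \text{ where }\bar u_i=u_{b,i},\qquad \mathbf H_{u,i}\,h_i=0, \tag{2.10}
$$

$$\bar g_yz_h\le0\quad\text{at all points of }K\text{ where }\bar g=0, \tag{2.11}$$

$$\int_K\bar g_yz_h\,d\bar\mu=0. \tag{2.12}$$

For $\tau>0$, let $E_i^\tau=\{t:|\mathbf H_{u,i}(t)|\ge\tau\}$ and $D_\tau(t)=\operatorname{diag}(\chi_{E_1^\tau}(t),\dots,\chi_{E_m^\tau}(t))$.

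**Theorem 1** ([6, Theorem 5]). *Assume* (A.1)–(A.4), *and let the feasible control $\bar u$ satisfy (2.5)–(2.7) with some $(\bar\varphi,\bar\mu)\in L^1(Q)\times M(K)$. Suppose that, for some $\omega,\alpha,\tau>0$,*

$$\xi^\top\big(\mathbf H_{uu}(t)+\alpha D_\tau(t)\big)\xi\ge\omega|\xi|^2\qquad\text{for a.e. }t\text{ and all }\xi\in\mathbb R^m, \tag{2.13}$$

*and that*

$$\mathcal L''h^2>0\qquad\text{for all }h\in C_{\bar u}\setminus\{0\}. \tag{2.14}$$

*Then there are $\varepsilon,\delta>0$ such that every feasible $u$ with $\|u-\bar u\|_\infty<\varepsilon$ satisfies*

$$J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|_2^2 .$$

In [6], condition (2.13) is imposed for all large $\alpha$. This is equivalent, since $D_\tau\ge0$.

*Proof.* If the assertion fails, there are feasible controls $u_k$ with

$$\|u_k-\bar u\|_\infty<\frac1k,\qquad J(u_k)<J(\bar u)+\frac{\rho_k^2}{k},\qquad\text{where }\rho_k=\|u_k-\bar u\|_2 .$$

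Then $0<\rho_k\to0$. After passing to a subsequence, the unit vectors $h_k=(u_k-\bar u)/\rho_k$ converge weakly in $L^2(0,T;\mathbb R^m)$ to some $h$. Put

$$
\gamma_k=\frac{g(\cdot,y_{u_k})-\bar g}{\rho_k},\qquad a_k=\int_0^T\mathbf H_u\cdot h_k\,dt,\qquad b_k=-\int_K\gamma_k\,d\bar\mu .
$$

Varying one component at a time in (2.7) gives

$$\mathbf H_{u,i}\,h_{k,i}\ge0\quad\text{a.e.},\qquad i=1,\dots,m, \tag{2.15}$$

so $a_k\ge0$. Taking $\psi=g(\cdot,y_{u_k})$ in (2.6) gives $b_k\ge0$. Since $\mathcal L(u_k)-\mathcal L(\bar u)=J(u_k)-J(\bar u)-\rho_kb_k$, the expansion (2.9) yields

$$\frac{2}{\rho_k}(a_k+b_k)+\mathcal L''h_k^2\le o(1)\qquad\text{as }k\to\infty. \tag{2.16}$$

Both remaining steps use this inequality.

*Step 1: $h\in C_{\bar u}$.* The numbers $\mathcal L''h_k^2$ are bounded by (2.8) and (2.2). Thus (2.16) forces $a_k\to0$ and $b_k\to0$.

The two sign conditions in (2.10), together with (2.15), define a closed convex set containing every $h_k$. It therefore contains $h$. The nonnegative functions $\mathbf H_{u,i}h_i$ have total integral $\lim a_k=0$, so they vanish. This proves (2.10).

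By (2.3) and Taylor's formula, $\gamma_k=\bar g_yz_{h_k}+O(\rho_k)$ uniformly on $K$. By Corollary 1, $\gamma_k\to\bar g_yz_h$ boundedly at every point of $K$. Where $\bar g=0$, feasibility gives $\gamma_k\le0$, and (2.11) follows. Dominated convergence gives $\int_K\bar g_yz_h\,d\bar\mu=-\lim b_k=0$, which is (2.12).

*Step 2: $h\ne0$ and $\mathcal L''h^2\le0$.* For $k\ge\alpha/\tau$ we have $\alpha\rho_k|h_{k,i}|\le\tau$ a.e. Hence, by (2.15),

$$
a_k\ge\tau\sum_{i=1}^m\int_{E_i^\tau}|h_{k,i}|\,dt\ge\alpha\rho_k\int_0^Th_k^\top D_\tau h_k\,dt .
$$

Set $N(v)=\int_0^Tv^\top(\mathbf H_{uu}+\alpha D_\tau)v\,dt$. The last inequality and (2.16) give $N(h_k)+R(h_k)\le o(1)$. Since $R(h_k)\to R(h)$ by Lemma 3,

$$\limsup_{k\to\infty}N(h_k)\le-R(h). \tag{2.17}$$

By (2.13), $N(h_k)\ge\omega$. Thus $R(h)\le-\omega$, and so $h\ne0$. Also by (2.13), the continuous quadratic form $N$ is convex, hence weakly lower semicontinuous. Therefore (2.17) implies

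$$\mathcal L''h^2\le N(h)+R(h)\le0 .$$

Together with Step 1, this contradicts (2.14). $\square$

**Remark 1.** *The restriction to time-dependent controls supplies the majorant $|e(x)\cdot h(t)|\le C|h(t)|$. It is independent of $x$, and its time integral is controlled by $\|h\|_2$. For fully distributed controls, (F.3) still holds, but the linearized solution operator is unbounded from $L^2(Q)$ to $C(\bar Q)$ when $n\ge2$, cf. [5]. It is therefore Lemma 1 that removes the restriction on the dimension.*

**Remark 2.** *Our argument does not yield the Hölder estimate of [6, Theorem 3], which covers more general right-hand sides and is of independent interest. It shows that the sufficiency theorem does not depend on that estimate.*
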